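# Removing Constraint Qualifications in Games of Ordered Preference: The Effect of Empty Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game of ordered preference (GOOP), every player minimizes a list of objectives lexicographically. Equilibria are computed from nested Karush–Kuhn–Tucker (KKT) conditions, in either a complete form of exponential size or a reduced form of polynomial size. Without a constraint qualification, both forms can miss the only equilibrium of a convex problem in one variable. We ask what happens when levels with objective zero are inserted into the hierarchy. These *empty levels* do not change the game, but we prove that they make constraint qualifications unnecessary. For polynomial data of degree $D$ in $n$ variables per player, every local equilibrium solves the reduced system once $n(D-1)$ empty levels precede each objective. This number is optimal. The complete system also becomes necessary for all analytic data, but it can require exponentially many empty levels. For convex analytic data, neither system acquires a spurious solution. Hence every convex polynomial GOOP has an exact KKT reformulation of polynomial size, with no Slater, rank, or strict complementarity assumption.

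## 1. Introduction

A vehicle that ranks safety above progress, and progress above comfort, solves a lexicographic optimization problem. Several interacting decision-makers of this kind play a *game of ordered preference* [2]. Lee, Peters, and Fridovich-Keil [2] flatten each hierarchy by applying the KKT construction once per level, which produces the *complete* KKT system. Lee, Li, Peters, Bakirtzis, and Fridovich-Keil [1] introduce a *reduced* system of polynomial size. They show that the two have the same primal solutions for convex quadratic objectives and linear constraints, under rank and strict complementarity assumptions.

Necessity of these systems is obtained in [1] under a constraint qualification. This is a serious restriction. An outer objective matters only if the inner problem has several minimizers, and the inner KKT conditions are then usually degenerate.

Our question comes from a convention in [1, Section 3.1], where zero objectives are appended so that all players have equally many levels. A zero objective has no effect on the equilibria. *Does it have an effect on the KKT systems?* It does, and sufficiently many zero objectives replace the constraint qualification altogether.

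Other routes to optimality conditions for degenerate problems are known. In convex programming they use directions of constancy [4] or facial reduction [5]. Facial reduction also explains Ramana's polynomial-size exact dual for semidefinite programs [6, 7]. For nonconvex programs, there are sequential conditions [8], which are not finite systems, and higher-order conditions under weaker regularity hypotheses [9].

The closest mechanism to ours is deflation of singular polynomial equations [10, 11]. Without inequalities, an empty level of the complete system is essentially a deflation step. The usual bounds on the number of such steps involve the multiplicity, which can be $D^n$. Cheng, Dou, and Wen [12] regularize an isolated zero in at most $n$ rounds of repeated differentiation, without raising the degree. Their rounds may differentiate functions with nonzero gradient, which a KKT level cannot do. We must also handle inequalities, nonisolated solutions, and intervening objectives.

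We prove three results. First, $n(D-1)$ empty levels per objective make the reduced system necessary for all polynomial GOOPs, convex or not, and no smaller number does. Second, finitely many empty levels make the complete system necessary for analytic GOOPs. For a single objective and polynomial data, the worst-case number lies between $D^n-1$ and $(2D-1)^n-1$. Third, both systems remain sufficient for convex analytic data. After padding, the primal equivalence of [1] therefore extends to all convex polynomial GOOPs, and the common solution set is exactly the set of equilibria.

## 2. Games of Ordered Preference with Empty Levels

This section recalls the equilibrium concept and the two systems of [1], and then defines padding.

### 2.1. Local GOOP Equilibria

Player $i$ controls $z^i$. The other players' variables $z^{\neg i}$ enter its problem, and both of its KKT systems, only as parameters. We therefore fix $i$ and $z^{\neg i}$, write $x=z^i\in\mathbb R^n$, and drop the player index.

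The player has constraints $h(x)=0$ and $g(x)\ge0$, $m$ in total, and objectives $J_1,\dots,J_K$. Level $K$ is innermost and has the highest priority. Set

$$
X_{K+1}=\{x: h(x)=0,\ g(x)\ge0\},\qquad X_k=\{\text{local minimizers of }J_k\text{ on }X_{k+1}\}.
$$

A profile $z$ is a *local GOOP equilibrium* if $z^i\in X_1$ for every player.

The data $(J_1,\dots,J_K,h,g)$ are *analytic* if they are real analytic on $\mathbb R^n$. They have *degree $D\ge1$* if they are polynomials of degree at most $D$. They are *convex* if $h$ is affine and all $J_k$ and $-g_a$ are convex. These hypotheses concern only $x$; the dependence on $z^{\neg i}$ is arbitrary.

### 2.2. The Complete and Reduced KKT Systems

A *system* $\mathcal S$ is a list of conditions $F(w)=0$, $G(w)\ge0$. Primes denote Jacobians, and $\odot$ is the entrywise product. For an objective $J$, let $\mathsf K_J\mathcal S$ be the following system in $(w,\lambda,\gamma)$:

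$$
\nabla J-F'^{\top}\lambda-G'^{\top}\gamma=0,\quad F=0,\quad \gamma\odot G=0,\quad G\ge0,\quad\gamma\ge0 .
$$

With $\mathcal S_0=(h,g)$, the **complete system** is $\mathsf K_{J_1}\cdots\mathsf K_{J_K}\mathcal S_0$.

The **reduced system** differentiates only in $x$. For $k=K,\dots,1$, its Lagrangians are

$$
L_k=J_k-\lambda_k^\top h-\gamma_k^\top g-\sum_{j>k}\Big(\psi_{kj}^\top\nabla_xL_j+\phi_{kj}^\top(\gamma_j\odot g)\Big).\tag{2.1}
$$

Its conditions are $h=0$, $g\ge0$, and $\nabla_xL_k=0$, $\gamma_k\ge0$, $\gamma_k\odot g=0$ for every $k$. A *primal solution* of either system is the $x$-component of a solution.

**Remark 2.1.** The constraint qualification named in [1] is MPCC-LICQ [3]. For $\mathsf K_{J_K}\mathcal S_0$, it asks that the stationarity equations, the entries of $h$, and the active $g_a$ and $\gamma_a$ have independent gradients. There are at least as many of these functions as variables. Independence therefore forces strict complementarity and, by the inverse function theorem, an isolated solution. Locally, the outer objectives then have nothing to select.

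### 2.3. Padding

**Definition 2.2.** The *padding* $p=(p_1,\dots,p_K)$ replaces the hierarchy, listed from the innermost level outward, by

$$
\underbrace{0,\dots,0}_{p_K},\ J_K,\ \underbrace{0,\dots,0}_{p_{K-1}},\ J_{K-1},\ \dots,\ \underbrace{0,\dots,0}_{p_1},\ J_1 .
$$

The inserted levels are called *empty*. "Level $k$" continues to mean the level of $J_k$.

Every feasible point minimizes the zero function, so padding preserves each $X_k$. It does not preserve the primal solutions.

**Example 2.3.** Let $J_2=x^4$ and $J_1=x$ on $[-1,1]$, so that $X_1=\{0\}$. Both unpadded systems force $x=0$ and then $1-12x^2\psi=0$, which is impossible. Insert two empty levels between the objectives. The reduced system is now solved at $0$ by the successive Lagrangians $x^4$, $x^3$, $x^2$, and $x-\tfrac12(2x)$.

## 3. Necessity of the Reduced KKT System

We first restate (2.1) one level at a time. Fix a feasible point $x^*$ with active set $\mathcal A$, and suppose that some inner levels have been solved at $x^*$. Let $W$ be the real linear span of the following functions of $x$:

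- the entries of $h$;
- the partial derivatives of the Lagrangians chosen so far;
- those $g_a$ whose multiplier $\gamma_a$ has been positive at some level so far.

All members of $W$ vanish at $x^*$. Solving the next level, with objective $J$, means choosing

$$
L=J-f-\sum_{a\in\mathcal A}\gamma_ag_a,\qquad f\in W,\quad\gamma\ge0,\quad\nabla L(x^*)=0.\tag{3.1}
$$

An empty level can always be solved with zero multipliers, which leaves $W$ unchanged. Other choices can enlarge $W$, and the next theorem bounds how many such choices are needed.

**Theorem 3.1 (Reduced necessary conditions).** *Let $x^*\in X_1$.*

*(a) If the data have degree $D$, then $x^*$ is a primal solution of the padded reduced system whenever $p_k\ge n(D-1)$ for all $k$.*

*(b) If the data are analytic, the same holds whenever all $p_k$ are sufficiently large.*

All proofs are collected in Appendix A. The main step is an exchange argument that charges each useful empty level to a drop in the degree of one of at most $n$ polynomials. The resulting count is sharp, even for one player with one objective.

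**Proposition 3.2 (Optimality of the padding).** *Let $n\ge1$ and $D\ge2$. The origin is a global solution of*

$$
\min\ -x_1\quad\text{s.t.}\quad x_{a+1}-x_a^D\ge0\ \ (1\le a<n),\qquad -x_n^D\ge0 .
$$

*It is not a primal solution of the reduced system if $p_1<n(D-1)$. For even $D$, the problem is convex and its feasible set is compact.*

**Remark 3.3.** For quadratic objectives and affine constraints, the proof of Theorem 3.1 uses no empty levels. The unpadded reduced system is then always necessary.

## 4. Necessity of the Complete KKT System

The complete system also imposes stationarity in the inner multipliers. This creates sign conditions that can fail even for quadratic data.

**Example 4.1.** Let $J_2=x^2/2$ and $J_1=-x$ on $x\ge0$, so that $X_1=\{0\}$. The inner conditions are $x-\gamma=0$, $x\gamma=0$, and $x,\gamma\ge0$. They force $x=\gamma=0$. Let $\psi$ be the outer multiplier of $x-\gamma=0$. Stationarity in $x$ gives $\psi\le-1$, while stationarity in $\gamma$ gives $\psi\ge0$. The complete system thus has no solution. By Remark 3.3, strict complementarity cannot be dropped from the quadratic equivalence theorem of [1].

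Empty levels remove this obstruction too.

**Theorem 4.2 (Complete necessary conditions).** *Let the data be analytic and let $x^*\in X_1$.*

*(a) If $p_K,\dots,p_1$ are chosen in this order, each sufficiently large, then $x^*$ is a primal solution of the padded complete system.*

*(b) For data of degree $D$, each threshold depends only on $n,m,D$ and the entries of $p$ already chosen. When $K=1$, every $p_1\ge(2D-1)^n-1$ works.*

The proof starts from approximate multipliers along an analytic arc, which have a pole at $x^*$. Two empty levels lower the order of this pole by one. Unlike the count in Theorem 3.1, the count here must be exponential.

**Proposition 4.3 (Exponential padding and smooth data).**

*(a) Let $n\ge1$ and $D\ge2$. If $p_1<D^n-1$, the padded complete system has no solution for*

$$
\min\ x_1\quad\text{s.t.}\quad x_{a+1}-x_a^D=0\ \ (1\le a<n),\qquad x_n^D=0 .
$$

*(b) For the $C^\infty$ problem of minimizing $x$ subject to $e^{-1/x^2}=0$ (extended by zero at $0$), neither system has a solution for any padding.*

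## 5. Exactness of the Padded KKT Systems

A necessary condition is of little use if it holds everywhere. We now examine whether padding introduces spurious solutions.

### 5.1. Convex GOOPs

**Theorem 5.1 (Sufficiency).** *Let the data be convex and analytic. For every padding, every primal solution of either system belongs to $X_1$.*

We apply this result and Theorems 3.1 and 4.2 to each player, and count the multipliers in (2.1).

**Corollary 5.2 (Exact reformulation of polynomial size).** *Consider a GOOP in which all players have convex data of degree $D$. Give each player the padding $p_k=n(D-1)$, where $n$ is that player's dimension. The primal solutions of the aggregated reduced system are exactly the GOOP equilibria. Each player contributes*

$$
O\big(K^2n^2D^2(n+m)\big)\ \text{variables}\quad\text{and}\quad O\big(KnD(n+m)\big)\ \text{conditions}.
$$

*For a suitable larger padding, depending only on each player's $n,m,D,K$, the equilibria, the reduced primal solutions, and the complete primal solutions all coincide.*

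By Remark 3.3, the reduced system of a convex quadratic GOOP with affine constraints is already exact without padding.

### 5.2. From Convex GOOPs to Nonconvex GOOPs

Padding is also harmless at regular points of single-objective problems. Recall that $F=0$, $G\ge0$ satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) at a solution if

$$
F'^\top\lambda+G'^\top\gamma=0,\quad\gamma\ge0,\quad\gamma\odot G=0\quad\Longrightarrow\quad(\lambda,\gamma)=0 .
$$

A local minimizer satisfying MFCQ is a KKT point [13].

**Proposition 5.3.** *Let $K=1$, let the data be smooth, and let $(h,g)$ satisfy MFCQ at $x^*$. If $x^*$ is a primal solution of either padded system, then it is an ordinary KKT point.*

In general, however, Theorem 5.1 needs convexity.

**Example 5.4.** Let $J_2=(x_2-x_1^2)^2$ and $J_1=x_1$, with no constraints. The origin is not in $X_1$. With one empty level between the objectives, (3.1) allows $L=\partial_1J_2=-4x_1(x_2-x_1^2)$. Then $\partial_2L=-4x_1$ enters $W$, so the origin solves the padded reduced system.

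## 6. Conclusion

Levels that express no preference make the nested KKT conditions of a GOOP necessary without a constraint qualification. For polynomial data, the reduced system needs $n(D-1)$ of them in the worst case, whereas the complete system can need exponentially many. For convex polynomial games, the padded reduced system is exact and has polynomial size.

Two questions remain open. We have not determined the exact padding for the complete system, and for $K>1$ our proof gives only iterated exponential bounds. Our results also concern solution sets only. The padded systems are degenerate, so the convergence of Newton-type methods on them requires a separate analysis.

## Appendix A. Supplementary Results

### A.1. Level sets

**Lemma A.1.** *If $x^*\in X_1$, then for each $k$ it is a local minimizer of $J_k$ on*

$$
Y_k=\{x\in X_{K+1}: J_j(x)=J_j(x^*)\text{ for all }j>k\}.
$$

*Proof.* Since $x^*\in X_k$, it suffices to show that $Y_k\subseteq X_{k+1}$ near $x^*$. This is trivial for $k=K$. Suppose it holds for $k$ on an open neighborhood $U$. Shrink $U$ so that $x^*$ minimizes $J_k$ on $X_{k+1}\cap U$. Every point of $Y_{k-1}\cap U$ lies in this set and attains the same minimum, so it belongs to $X_k$. ∎

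### A.2. Proof of Theorem 3.1

Suppose that some levels have been solved, with associated space $W$. A *relation* is an expression

$$
u=f+\sum_{a\in\mathcal A}\gamma_ag_a,\qquad f\in W,\quad\gamma\ge0,\quad\nabla u(x^*)=0 .
$$

Let $\mathcal E$ be the set of indices $a$ with $\gamma_a>0$ in some relation. By summing relations, we obtain a relation $u_0$ in which $\gamma_a>0$ exactly for $a\in\mathcal E$. Put $W^+=W+\operatorname{span}\{g_a:a\in\mathcal E\}$. For every $f\in W^+$ and all large $\tau$,

$$
f+\tau u_0\in W+\sum_{a\in\mathcal E}\gamma_ag_a\quad\text{for some strictly positive }(\gamma_a)_{a\in\mathcal E}.\tag{A.1}
$$

A *frame* is a possibly empty tuple $(f_1,\dots,f_r)$ of functions that vanish at $x^*$ and have independent gradients there. Its common zero set $M$ is a manifold near $x^*$. Below, "vanishes on $M$" means "vanishes on a neighborhood of $x^*$ in $M$". We call $W$ *regular* if $W^+$ contains a frame on whose manifold all of $W^+$ vanishes.

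We solve the levels from the inside out. Step 1 solves level $k$ when $W$ is regular. Steps 2 and 3 use the preceding empty levels to make $W$ regular. Unused empty levels receive zero multipliers.

**Step 1: A regular space solves level $k$.** Let $(f_1,\dots,f_r)$ and $M$ witness regularity. For $j>k$, the partial derivatives of $L_j$ and the difference $L_j-J_j$ all lie in $W$. Hence $J_j$ is constant on $M$ near $x^*$. The functions $h$ and $g_a$, $a\in\mathcal E$, vanish on $M$. By Lemma A.1, $x^*$ locally minimizes $J_k$ subject to

$$
f_1=\dots=f_r=0,\qquad g_a\ge0\quad(a\in\mathcal A\setminus\mathcal E).
$$

These constraints satisfy MFCQ. Indeed, suppose that $\sum_i\mu_if_i+\sum_{a\in\mathcal A\setminus\mathcal E}\gamma_ag_a$ has zero gradient at $x^*$, with $\gamma\ge0$. By (A.1), adding $\tau u_0$ turns it into a relation. The definition of $\mathcal E$ gives $\gamma=0$, and then $\mu=0$.

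Thus some function $J_k-\sum_i\mu_if_i-\sum_{a\in\mathcal A\setminus\mathcal E}\gamma_ag_a$ with $\gamma\ge0$ has zero gradient at $x^*$. Subtracting $\tau u_0$ puts it in the form (3.1).

If $W^+$ consists of affine functions, then $W$ is automatically regular. This proves Remark 3.3.

**Step 2: Polynomial data.** All functions in $W^+$ have degree at most $D$. Define the *weight* of a frame as $\sum_i(D-\deg f_i)$, and let $\omega(W)$ be the largest weight of a frame in $W$. Then

$$
0\le\omega(W)\le n(D-1).
$$

It therefore suffices to prove the following claim: *if $W$ is not regular, then for some $e\ge1$ one can solve $e$ empty levels so that $\omega(W)$ increases by at least $e$.*

Take a frame of weight $\omega(W)$ in $W$. Extend it to a frame $(f_1,\dots,f_r)$ in $W^+$ whose gradients at $x^*$ span those of $W^+$. This does not lower its weight. Some $f\in W^+$ does not vanish on its manifold $M$. After subtracting a combination of the $f_i$, we may assume $\nabla f(x^*)=0$.

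The function $u=f+\tau u_0$ vanishes on $M$ for at most one $\tau$. Fix any other $\tau$ large enough for (A.1). Then $L=-u$ solves an empty level with positive multipliers on $\mathcal E$. After that level, $W$ contains the old $W^+$, and in particular the frame.

We iterate on pairs consisting of a frame and a function $u$ such that

$$
u(x^*)=0,\qquad\nabla u(x^*)=0,\qquad u\text{ does not vanish on }M.\tag{A.2}
$$

The *score* of a pair is the weight of the frame plus $D-\deg u$. Initially it is at least the old $\omega(W)$.

One iteration solves an empty level with $L=-u$, which puts the partial derivatives of $u$ in $W$. Since $u$ is not locally constant on $M$, some partial derivative $f_0$ does not vanish on $M$. Moreover $f_0(x^*)=0$ and $\deg f_0\le\deg u-1$. There are two cases.

*Case 1: the gradients of $f_0,\dots,f_r$ at $x^*$ are independent.* These functions form a frame in $W$ whose weight exceeds the score by at least one. We stop.

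*Case 2: $\sum_{i=0}^rc_i\nabla f_i(x^*)=0$ with $c\ne0$.* Among the indices with $c_i\ne0$, choose $\ell$ with $\deg f_\ell$ largest. The new pair is

$$
(f_i)_{0\le i\le r,\ i\ne\ell},\qquad \tilde u=\sum_{i=0}^rc_if_i\in W .
$$

Since $c_\ell\ne0$, the $r$ retained gradients span the same $r$-dimensional space as before. So they define a frame, with manifold $\tilde M$. If $\tilde u$ vanished on $\tilde M$, then so would all of $f_0,\dots,f_r$. This would give $\tilde M\subseteq M$ near $x^*$, hence $\tilde M=M$ there because the dimensions agree. That contradicts the choice of $f_0$. Thus (A.2) holds for the new pair. As $\deg\tilde u\le\deg f_\ell$, the new score is at least $\sum_{i=0}^r(D-\deg f_i)$, which exceeds the old score by at least one.

The score is bounded, so Case 1 occurs in some iteration $e$. The frame obtained then has weight at least the old $\omega(W)$ plus $e$. This proves the claim and part (a).

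**Step 3: Analytic data.** The ring of analytic germs at $x^*$ is Noetherian. We can therefore solve finitely many empty levels so that no further one enlarges either the ideal generated by $W$ or the set $\{a:g_a\in W\}$. Since $L=-u_0$ is an available choice, $W^+=W$.

Take a frame whose gradients span those of $W$. Let the vector $q$ list a basis of the finite-dimensional space $\{f\in W:\nabla f(x^*)=0\}$. The frame and $q$ together span $W$. Since $L=q_j$ is an available choice, all partial derivatives of $q_j$ lie in the ideal. Along any smooth curve in $M$ that starts at $x^*$ and stays near it, $q$ therefore solves a homogeneous linear differential equation with initial value zero. So $q$ vanishes on $M$, and $W$ is regular. This proves (b). ∎

### A.3. Proof of Proposition 3.2

For even $D$, the feasible set is $\{0\}$. For odd $D$, the constraints give $x_n\le0,\dots,x_1\le0$. In both cases the origin is optimal.

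Write $g_a=x_{a+1}-x_a^D$, with $x_{n+1}=0$. Consider the following list of $n(D-1)$ monomials:

$$
x_n^{D-1},\dots,x_n,\quad x_{n-1}^{D-1},\dots,x_{n-1},\quad\dots,\quad x_1^{D-1},\dots,x_1 .
$$

Let $V_t$ be spanned by the first $t$ of them, together with each $x_a^D$ for which $x_a^{D-1}$ is among the first $t$. We claim that $W\subseteq V_t$ after $t$ empty levels.

Initially $W=0$. Assume the claim for $t$, and consider (3.1) with $J=0$. The linear term $\gamma_ax_{a+1}$ must be cancelled by $f$, so $\gamma_a>0$ requires $x_{a+1}\in V_t$. For such $a$, the functions $x_a^{D-1}$, $x_a^D$, and $g_a$ lie in $V_{t+1}$. The Lagrangian is a combination of these $x_a^D$ and of nonlinear monomials from $V_t$. Its partial derivatives thus lie in $V_{t+1}$, which proves the claim.

No $g_a$ has a linear term in $x_1$. Solving the level of $-x_1$ therefore requires $x_1\in V_{p_1}$, that is, $p_1\ge n(D-1)$. ∎

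### A.4. Proof of Theorem 4.2

We use the curve selection lemma [14]: if a point lies in the closure of a semianalytic set, then some real analytic arc equals that point at $s=0$ and lies in the set for all small $s>0$.

Let $w^*$ solve an analytic system $\mathcal S=(F,G)$, and let $c$ be a vector. A *certificate of order $d$* for $c$ at $w^*$ consists of power series $w(s),\lambda(s),\gamma(s)$ with $w(0)=w^*$ such that, modulo $s^{d+1}$:

- **(C1)** $F(w)\equiv0$;
- **(C2)** $F'(w)^\top\lambda+G'(w)^\top\gamma\equiv s^dc$;
- **(C3)** for each $a$, we have $G_a(w)\succeq0$ and $\gamma_a\succeq0$, and at least one of the two is $\equiv0$.

Here $\succeq0$ means that the truncated series is zero or has a positive lowest nonzero coefficient. A certificate of order $0$ for $\nabla J(w^*)$ gives a solution of $\mathsf K_J\mathcal S$.

The next lemma combines curve selection with McShane's penalty proof of the multiplier rule [15].

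**Lemma A.2.** *If $w^*$ locally minimizes an analytic function $J$ on $\mathcal S$, then $\nabla J(w^*)$ has a certificate of some order $d$. If $F,G,J$ are polynomials of degree at most $D$ in $n$ variables, one can take $2d\le(2D-1)^n-1$.*

*Proof.* Assume $w^*=0$, and fix a closed ball around $0$ on which it is a constrained minimizer. Fix a vector $b$, to be specified below. For $t>0$, let $w_t$ minimize

$$
J(w)+\tfrac12|w|^2+t\,b^\top w+\frac1{2t}\Big(|F(w)|^2+|\min(G(w),0)|^2\Big)
$$

over the ball. The minimum is at most $J(0)$. Hence every limit point of $w_t$ as $t\to0$ is feasible and satisfies $J(w)+\frac12|w|^2\le J(0)$. It follows that $w_t\to0$.

Along some sequence $t\to0$, the set $B=\{a:G_a(w_t)<0\}$ is constant. Put $R=(F,G_B)$, so that $R(0)=0$. Along this sequence, $(w_t,t)$ eventually satisfies

$$
H(w,t):=t\,(\nabla J(w)+w+tb)+R'(w)^\top R(w)=0,
$$

together with $t>0$, $G_a<0$ for $a\in B$, and $G_a\ge0$ for $a\notin B$. Curve selection gives an analytic arc $(w(s),t(s))$ from $(0,0)$ satisfying these conditions for small $s>0$. Reparametrize it so that $t=s^q$. By dividing all exponents by their greatest common divisor, we may assume that $q$ and the exponents occurring in $w(s)$ have no common factor.

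Dots denote derivatives in $s$. Multiplying $H=0$ by $\dot w^\top$ gives $\frac{d}{ds}|R(w(s))|^2=O(s^q)$. The order $e\in\mathbb N\cup\{\infty\}$ of $R(w(s))$ therefore satisfies $2e\ge q+1$. Put $d=\max(q-e,0)$. Then

$$
e\ge d+1,\qquad 2d\le q-1 .
$$

Define $\lambda=-s^{d-q}F(w)$, $\gamma_B=-s^{d-q}G_B(w)$, and $\gamma_a=0$ for $a\notin B$. These are power series because $d-q+e\ge0$. Conditions (C1) and (C3) follow from $e\ge d+1$ and the signs of $G$ along the arc. Condition (C2) follows from $H=0$.

For polynomial data, Sard's theorem lets us choose $b$ so that $0$ is a regular value of $H(\cdot,t)$ for every $B$ and every rational $t>0$. Then $\det\partial_wH(w(s),s^q)$ is a nonzero analytic function, so it has no small complex zero $s\ne0$. Because the exponents have no common factor, the $q$ points $w(\zeta s)$ with $\zeta^q=1$ are distinct for small $s>0$. They are nonsingular complex zeros of $H(\cdot,s^q)$, whose entries have degree at most $2D-1$. Bézout's theorem gives $q\le(2D-1)^n$. ∎

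**Lemma A.3.** *Suppose that $c$ has a certificate of order $d\ge1$ at $w^*$. Then $w^*$ extends to a solution of $\mathsf K_0\mathsf K_0\mathcal S$ at which $(c,0)$ has a certificate of order $d-1$.*

*Proof.* Denote the variables of $\mathsf K_0\mathcal S$ by $(w,\mu,\beta)$. Assign multipliers $v,\hat\mu,\phi,\hat\beta,\sigma$ to its five groups of conditions

$$
-F'^\top\mu-G'^\top\beta=0,\quad F=0,\quad\beta\odot G=0,\quad G\ge0,\quad\beta\ge0 .
$$

The Lagrangian of the second empty level is

$$
\mu^\top F'v+\beta^\top(G'v-\phi\odot G-\sigma)-\hat\mu^\top F-\hat\beta^\top G .
$$

Thus $\mathsf K_0\mathsf K_0\mathcal S$ contains the conditions

$$
F=0,\quad F'v=0,\quad G'v-\phi\odot G-\sigma=0,\quad G\ge0,\quad\sigma\ge0.\tag{A.3}
$$

All its other constraint functions vanish identically when $(\mu,\beta,\hat\mu,\hat\beta)=0$.

For the new arc, keep $w(s)$ and set

$$
(\mu,\beta,\hat\mu,\hat\beta)=0,\qquad v=\dot w,\qquad\sigma=\tfrac{d}{ds}G(w)-\phi\odot G(w),
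$$

with a constant vector $\phi$ chosen below. Give the five groups in (A.3) the multipliers

$$
\dot\lambda,\qquad\lambda,\qquad\gamma,\qquad\dot\gamma+\phi\odot\gamma,\qquad\gamma,
$$

and give all other constraints the multiplier zero. We check the certificate conditions modulo $s^d$.

Condition (C1) holds because $F'\dot w=\frac d{ds}F(w)\equiv0$.

For (C2), form the weighted sum of the constraint gradients. Its $w$-component is

$$
\tfrac d{ds}\big(F'(w)^\top\lambda+G'(w)^\top\gamma\big)\equiv d\,s^{d-1}c .
$$

Its $v$-component is $F'^\top\lambda+G'^\top\gamma\equiv0$, and its $\phi$-component is $-\gamma\odot G\equiv0$. The $\sigma$-component and all remaining components are zero. Dividing every multiplier by $d$ gives (C2).

For (C3), suppose that $\rho\succeq0$ modulo $s^{d+1}$. Then $\rho\succeq0$ and $\dot\rho+\tau\rho\succeq0$ modulo $s^d$ for all large $\tau$. If $\rho(0)>0$, this follows from the constant terms. If $\rho(0)=0$ and $\rho\not\equiv0$, the lowest term of $\dot\rho+\tau\rho$ is that of $\dot\rho$. If $\rho\equiv0$, both series vanish modulo $s^d$.

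The pairs to be checked are $(G_a,\ \dot\gamma_a+\phi_a\gamma_a)$ and $(\sigma_a,\gamma_a)$. If $G_a(w)\equiv0$ modulo $s^{d+1}$, take $\phi_a=\tau$. Both first entries then vanish and both second entries are $\succeq0$. Otherwise $\gamma_a\equiv0$ modulo $s^{d+1}$, and we take $\phi_a=-\tau$. Both second entries then vanish and both first entries are $\succeq0$.

Finally, since $d\ge1$, (C1) and (C3) show that the new arc starts at a solution. ∎

*Proof of the theorem.* Let $\mathcal S$ be the padded complete system up to and including level $k+1$, with $\mathcal S=\mathcal S_0$ for $k=K$. Suppose inductively that it has a solution $w^*$ extending $x^*$.

For $j>k$, the function $J_j$ is constant on the solutions of $\mathcal S$ near $w^*$, by a standard Sard-type argument. Otherwise, curve selection would give an analytic arc of solutions along which $J_j$ is not constant. But $\mathcal S$ contains the conditions $\mathsf K_{J_j}(F,G)$ for some $(F,G)$. Along the arc, they give

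$$
\tfrac d{ds}J_j=\lambda^\top\tfrac d{ds}F+\gamma^\top\tfrac d{ds}G=0,
$$

because $F=0$, and $\gamma_aG_a=0$ forces one of the two analytic factors to vanish identically.

By Lemma A.1, $w^*$ locally minimizes $J_k$ on $\mathcal S$. Lemma A.2 gives a certificate of some order $d$. By Lemma A.3, $2d$ empty levels reduce its order to zero. An order-zero certificate survives any further empty level: set all new variables and all new multipliers to zero. Hence level $k$ can be solved for every $p_k\ge2d$, which proves (a).

For polynomial data, the degree and the number of variables of $\mathcal S$ are bounded in terms of $n,m,D$ and $p_K,\dots,p_{k+1}$. The bound in Lemma A.2 gives (b). ∎

### A.5. Proof of Proposition 4.3

Say that an equality system $F(w)=0$, whose variables include $x_1$, has *property $\mathrm P_e$* if

$$
F'\xi=BF+x_1^e\rho
$$

for a smooth vector field $\xi$ with $x_1$-component $1$, a smooth matrix $B$, and a smooth vector $\rho$.

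If $F$ has $\mathrm P_e$ with $e\ge1$, then $\mathsf K_0F$ has $\mathrm P_{e-1}$. To see this, put $\Lambda=\lambda^\top F$. Up to signs, the equations of $\mathsf K_0F$ are $\nabla_{(w,\lambda)}\Lambda=0$. The field $\hat\xi=(\xi,-B^\top\lambda)$ satisfies $\hat\xi^\top\nabla\Lambda=x_1^e\lambda^\top\rho$. Differentiation gives

$$
\nabla^2\Lambda\,\hat\xi=-\hat\xi'^{\top}\nabla\Lambda+\nabla\big(x_1^e\lambda^\top\rho\big),
$$

and the last term is divisible by $x_1^{e-1}$.

If $F$ has $\mathrm P_e$ with $e\ge1$, then $F'\xi=0$ at every solution with $x_1=0$. The stationarity equation $\nabla x_1=F'^\top\lambda$ cannot hold there, since multiplying it by $\xi^\top$ gives $1=0$. In both parts of the proposition, feasibility forces $x=0$.

For (a), let $\xi$ be the derivative of $x_1\mapsto(x_1,x_1^D,\dots,x_1^{D^{n-1}})$. Modulo the first $n-1$ constraints, $x_a\equiv x_1^{D^{a-1}}$. Hence $h'\xi\equiv(0,\dots,0,D^nx_1^{D^n-1})$, and $h$ has $\mathrm P_{D^n-1}$. After $p_1<D^n-1$ empty levels, the exponent is still positive.

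For (b), the choice $\xi=1$ gives $\mathrm P_e$ for every $e$. In the reduced system, every member of $W$ is flat at $0$, so (3.1) fails for $J=x$. ∎

### A.6. Proofs of Theorem 5.1 and Proposition 5.3

We first identify a structure that the KKT construction preserves. Call a smooth system *split* at a solution $w^*$ if its variables can be grouped as $w=(y,\nu,\xi)$ with $\nu^*=0$, and its conditions fall into three groups:

- **(S1)** $F_0(y)+N(w)\nu=0$ and $G_0(y)\ge0$.
- **(S2)** $C(w)\nu=0$ and $\nu_I\ge0$, where $\nu=0$ is the only solution of $C(w^*)\nu=0$, $\nu_I\ge0$.
- **(S3)** $P(w)=0$ and $Q(w)\ge0$, satisfying MFCQ at $w^*$ as functions of $\xi$ alone.

Here $N$ and $C$ are smooth matrices, $I$ is an index set, and any group may be empty. Call $\delta$ *admissible* if $\partial_\xi P(w^*)\delta=0$ and $\partial_\xi Q_a(w^*)\delta\ge0$ for all active $a$. Since $\nu^*=0$, the direction $(0,0,\delta)$ then satisfies all linearized constraints. Consequently, for any objective $J$,

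$$
w^*\text{ extends to a solution of }\mathsf K_J\mathcal S\quad\Longrightarrow\quad\partial_\xi J(w^*)\,\delta\ge0.\tag{A.4}
$$

**Lemma A.4.** *Let $\mathcal S$ be split at $w^*$, and let $J$ depend only on $y$. Then $\mathsf K_J\mathcal S$ is split at every solution extending $w^*$, with each old variable remaining in its group. Every admissible vector extends to an admissible vector.*

*Proof.* Write the Lagrangian as

$$
\Lambda=J-\lambda^\top(F_0+N\nu)-\gamma^\top G_0-\eta^\top C\nu-\alpha^\top\nu_I-\pi^\top P-\kappa^\top Q .
$$

Put $\hat y=(y,\lambda,\gamma)$, $\hat\nu=(\nu,\pi,\kappa)$, and $\hat\xi=(\xi,\eta,\alpha)$. Keep the old conditions in their groups, and assign the new ones as follows.

To (S1), add $\nabla_y\Lambda=0$, $\gamma\odot G_0=0$, and $\gamma\ge0$. They have the required form, because every term of $\nabla_y\Lambda$ either depends only on $\hat y$ or has an entry of $\hat\nu$ as a factor.

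To (S2), add $\nabla_\xi\Lambda=0$, $\alpha\odot\nu_I=0$, $\kappa\odot Q=0$, and $\kappa\ge0$. Each equation is a smooth matrix times $\hat\nu$; in particular,

$$
-\nabla_\xi\Lambda=\sum_j\nu_j\nabla_\xi(N^\top\lambda+C^\top\eta)_j+(\partial_\xi P)^\top\pi+(\partial_\xi Q)^\top\kappa .
$$

Freeze these matrices at the given solution. The old (S2) forces $\nu=0$, and the old (S3) then forces $(\pi,\kappa)=0$. This proves the new (S2), and also shows that $\hat\nu^*=0$.

To (S3), add $-\nabla_\nu\Lambda=0$ and $\alpha\ge0$. Since $\nu^*=0$, the derivative of this equation in $(\eta,\alpha)$ is

$$
(\delta\eta,\delta\alpha)\longmapsto C(w^*)^\top\delta\eta+\iota\,\delta\alpha,\tag{A.5}
$$

where $\iota$ extends a vector by zero outside $I$. The functions $P,Q$ do not involve $(\eta,\alpha)$.

To check MFCQ, consider a vanishing combination of $\hat\xi$-gradients, with multiplier $u$ on the new equation and $\beta\ge0$ on $\alpha\ge0$. Its $(\eta,\alpha)$-components give $C(w^*)u=0$ and $u_I+\beta=0$. Applying (S2) to $-u$ gives $u=0$ and $\beta=0$. The remaining multipliers vanish by the old (S3).

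Finally, (S2) and Farkas' lemma show that (A.5) maps $\{\delta\alpha\ge0\}$ onto the whole space. Given an admissible $\delta$, we can therefore choose $\delta\eta$ and $\delta\alpha\ge0$ that cancel its effect on the new equation. Then $(\delta,\delta\eta,\delta\alpha)$ is admissible. ∎

*Proof of Theorem 5.1.* Suppose that a primal solution $x^*$ is not in $X_1$. Choose $k$ with $x^*\in X_{k+1}\setminus X_k$. By convexity, each $X_j$ is convex and consists of global minimizers. There is a vector $v$ with $x^*+v\in X_{k+1}$ and $J_k(x^*+v)<J_k(x^*)$. Hence

$$
\partial_vJ_k(x^*)<0.\tag{A.6}
$$

Call $f$ *invariant* if $f(x+\tau v)=f(x)$ for all $x$ and $\tau$. We use a classical fact about directions of constancy (see [4]): a convex analytic $f$ that is constant on $[x^*,x^*+v]$ is invariant. Indeed, analyticity makes $f$ constant on the whole line, so for $0<\theta<1$,

$$
f(x+\tau v)\le(1-\theta)f\Big(\frac{x-\theta x^*}{1-\theta}\Big)+\theta f(x^*).
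$$

Letting $\theta\to0$ gives $f(x+\tau v)\le f(x)$ for all $x,\tau$, and hence equality.

It follows that $h$ and all $J_j$ with $j>k$ are invariant. An active $g_a$ is concave and nonnegative on the segment. Either $\partial_vg_a(x^*)>0$, or $g_a$ vanishes on the segment and is invariant.

*Reduced system.* We show that $W$ consists of invariant functions until level $k$ is reached. This holds initially. At a level with an invariant objective, including an empty level, (3.1) gives $\sum_a\gamma_a\partial_vg_a(x^*)=0$. So only invariant $g_a$ receive positive multipliers. Then $L$ and its partial derivatives are invariant. At level $k$, (3.1) gives $\partial_vJ_k(x^*)=\sum_a\gamma_a\partial_vg_a(x^*)\ge0$, contradicting (A.6).

*Complete system.* An invertible linear change of $x$ only transforms the multipliers and recombines the equations linearly. We may therefore write $x=(y,\xi)$, where $\xi$ is the scalar coordinate along $v$. Place $h$ and the invariant $g_a$ in (S1), and all other $g_a$ in (S3). Then $\mathcal S_0$ is split at $x^*$, and $\delta=1$ is admissible. All objectives preceding $J_k$ depend only on $y$. Repeated use of Lemma A.4, followed by (A.4), gives $\partial_vJ_k(x^*)\ge0$, again contradicting (A.6). ∎

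*Proof of Proposition 5.3.* In the reduced system, MFCQ successively forces $L=0$ and $\gamma=0$ at each empty level. Thus $W$ remains the span of the entries of $h$, and the last level is the ordinary KKT system.

For the complete system, take $\xi=x$ and place all constraints in (S3). Lemma A.4 and (A.4) show that $\nabla J_1(x^*)$ is nonnegative on the linearized feasible cone. Farkas' lemma then gives KKT multipliers. ∎
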